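# Determining Classification Performance from Local Data Analysis: A Kirchberger Trichotomy for General Classifiers

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study how precisely small subsets of a dataset determine the best accuracy that a class of binary classifiers achieves on all of it. The local information is, for each $j\le k$, the probability that $j$ random examples can be fitted without error. Datasets are weighted and may carry both labels at a point. Exactly three cases occur. If the class has finite VC-dimension and satisfies a Kirchberger-type theorem, these $k$ numbers determine the optimal accuracy to within $O(\log^3k/k^2)$. If it has finite VC-dimension but no such theorem, the worst-case uncertainty is $O(\log k/k)$, and it is at least $1/(k+1)$ for infinitely many $k$. If the VC-dimension is infinite, the uncertainty is at least $1/2$ for every $k$. In the first case, the numbers of perfectly fitted subsets of size $O(\sqrt n\log n)$ determine the optimal training error of an $n$-point dataset exactly. No convexity is assumed. Explicit classes of VC-dimension two show that our dependence on $k$ and on the Kirchberger number is optimal up to logarithms. We also bound the number of random local tests needed, which is exponential in the worst case and exhibits the same quadratic gap in the exponent.**

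***Index Terms*—Kirchberger theorem, Helly number, VC-dimension, classification performance, inclusion–exclusion**

## I. Introduction

*Which learning mechanisms allow their best global performance to be read from small pieces of the data, and how precisely?* Vapnik–Chervonenkis theory gives one answer [1], [2]. For a class of VC-dimension $v$, the training error on $k$ random examples estimates the optimal error to within roughly $\sqrt{v/k}$. Combinatorial geometry gives an answer of a different kind, in which subsets of a fixed size settle a global question exactly [3].

**Theorem 1.1.** ***(Kirchberger Theorem)*** *Two finite sets in Euclidean space $E^d$ can be strictly separated by a hyperplane whenever every choice of at most $d+2$ of their points can be.*

Lee, Shabbir, and Abbas [4] turned this into a performance guarantee. Using the fractional Helly theorem [5], [6], they showed that if a fraction $\alpha$ of the $(d+2)$-point subsets is separable, then some hyperplane has accuracy at least $1-(1-\alpha)^{1/(d+2)}$. They also treated margins and hyperspheres, and proposed estimating $\alpha$ by sampling. Their bound uses one subset size, is one-sided, and rests on convexity. We ask how much such local statistics reveal when all sizes up to $k$ are available and the class is arbitrary.

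Let $\mathcal H$ be a non-empty class of functions $\mathcal X\to\{\pm1\}$. A finite set of examples $(x,y)$ is *realizable* if some member of $\mathcal H$ classifies all of them correctly. The *Kirchberger number* of $\mathcal H$ is the supremum of the sizes of its minimal non-realizable finite sets. It is finite precisely when an analogue of Theorem 1.1 holds for $\mathcal H$.

A *weighted dataset* is a finitely supported probability distribution $\mu$ on $\mathcal X\times\{\pm1\}$. Both labels may occur at the same point. Write

$$\beta(\mu)=\max_{f\in\mathcal H}\mu\{(x,y):f(x)=y\},$$

and let the *rate* $\alpha_j(\mu)$ be the probability that $j$ independent examples from $\mu$ are realizable. The uncertainty left by the first $k$ rates is

$$R_{\mathcal H}(k)=\sup\big\{|\beta(\mu)-\beta(\nu)|:\ \alpha_j(\mu)=\alpha_j(\nu)\text{ for all }j\le k\big\}.$$

### A. Our Results

Our main result describes this quantity for every class.

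**Theorem 1.2.** ***(Kirchberger Trichotomy)*** *Every class $\mathcal H$ falls into exactly one of the following cases.*

1. *The VC-dimension and the Kirchberger number are finite, and $R_{\mathcal H}(k)=O(\ln^3k/k^2)$.*
2. *The VC-dimension is finite and the Kirchberger number is infinite. Then $R_{\mathcal H}(k)=O(\ln k/k)$, and $R_{\mathcal H}(k)\ge1/(k+1)$ for infinitely many $k$.*
3. *The VC-dimension is infinite, and $R_{\mathcal H}(k)\ge1/2$ for all $k$.*

In particular, uncertainty $o(1/k)$ automatically improves to $O(\ln^3k/k^2)$. Among classes of finite VC-dimension, a Kirchberger-type theorem is both necessary and sufficient for this. Such a theorem speaks only about perfect classification, yet it controls the optimal accuracy at every noise level.

The upper bounds come from the following quantitative statement. Throughout, $C,c,c_0,c_1,c_2$ denote positive absolute constants.

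**Theorem 1.3.** ***(Higher-Order Kirchberger)*** *Let $\mathcal H$ have VC-dimension at most $v$ and Kirchberger number at most $\kappa$, where $1\le v<\infty$ and $2\le\kappa\le\infty$. Let $k\ge2$. There is an explicit rule, depending only on $k,v,\kappa$, that takes any numbers within $e^{-3k}$ of $\alpha_1(\mu),\dots,\alpha_k(\mu)$ and returns $\hat\beta$ with*

$$|\hat\beta-\beta(\mu)|\le C\min\left\{\frac{v\ln k}{k},\ \frac{\kappa v^2\ln^3k}{k^2}\right\}.\tag{1}$$

The first term follows from classical VC arguments, and the second is the new one. Its dependence on $\kappa$ and $k$ cannot be improved beyond the logarithms.

**Theorem 1.4.** ***(Sharpness)*** *For every integer $\kappa\ge2$ there is a class $\mathcal H_\kappa$ of VC-dimension $2$ and Kirchberger number $\kappa$ such that $R_{\mathcal H_\kappa}(k)\ge\kappa/(500k^2)$ for all $k\ge\kappa$.*

For datasets of known size, local counts give exact answers.

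**Theorem 1.5.** ***(Exact Recovery and Extrapolation)*** *Let $v$ and $\kappa$ be as in Theorem 1.3, with $\kappa<\infty$, and let $n\ge2$.*

1. *For a list of $n$ examples, the numbers of realizable subsets of each size $j\le C\sqrt{\kappa vn}\,\ln n$ determine the numbers of realizable subsets of all sizes. In particular, they determine the minimum number of misclassified examples.*
2. *For $\delta\in(0,1/3]$ there are $k\le C\sqrt{n(\kappa v\ln^2n+\ln(1/\delta))}$ and reals $\gamma_0,\dots,\gamma_k$, depending only on $n,\delta,\kappa,v$, such that $|\alpha_n(\mu)-\sum_{j\le k}\gamma_j\alpha_j(\mu)|\le\delta$ for every $\mu$.*

The closest earlier work is of two kinds. For linear classifiers, the rates are probabilities that a random convex hull misses the origin. Wagner and Welzl [7] expressed these probabilities through moments of a single function, and Hayakawa, Lyons, and Oberhauser [8] bounded them in terms of Tukey depth. Both arguments use convex geometry. For abstract classes, Matoušek [9] derived a fractional Helly theorem from bounded VC-dimension. Bousquet, Hanneke, Moran, and Zhivotovskiy [10] studied the Kirchberger number, under the name *hollow star number*, in connection with proper learning. Kirchberger's theorem also enters the recent halfspace tester of [11]. To our knowledge, no bound of order better than $1/k$ has appeared for general classes with a finite Kirchberger number.

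Section II collects the background. Section III proves the four theorems and applies them to specific classifiers. Section IV treats sampled rates, and Section V concludes.

## II. From Local to Global: A Set-System Perspective

### A. Realizability and the Kirchberger Number

Our upper bounds use only the sets of examples on which the classifiers succeed. We prove them in that generality, which also covers margins.

**Definition 2.1.** ***(Model)*** *A model is a non-empty family $\mathcal F$ of subsets of a space of examples. A finite set is realizable if it lies in a member of $\mathcal F$, and $\beta(\mu)=\max_{F\in\mathcal F}\mu(F)$. The rates, the Kirchberger number, and $R(k)$ are defined as before, with $\alpha_0=1$.*

A binary class gives the model formed by the graphs of its functions, which has the same VC-dimension. Lists of examples may contain repetitions, and a subset of a list means a set of positions. The *trace* of $F$ on a list is the set of positions whose examples lie in $F$.

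*Example:* Let $\{z_1,\dots,z_m\}$ be a minimal non-realizable set with $m\ge2$. Let $\mu$ be uniform on it, and let $\nu$ be concentrated on $z_1$. Both datasets have $\alpha_j=1$ for $j<m$, but $\beta(\mu)=1-1/m$ and $\beta(\nu)=1$. Hence

$$R(k)\ge1/m\qquad\text{for all }k<m.\tag{2}$$

All samples of size less than $m$ have zero training error here, so recording local training errors would not distinguish the two datasets either.

### B. Counting and Polynomial Approximation

We use three known results. The first is due to Sauer [12]; see also [1].

**Theorem 2.1.** ***(Sauer Lemma)*** *A model of VC-dimension at most $v$ has at most $(m+1)^v$ traces on a list of $m$ examples.*

The second belongs to the theory of approximate inclusion–exclusion [13], [14]. In this form it is the symmetrized approximation of the AND function obtained in [15].

**Theorem 2.2.** ***(Approximation of AND)*** *For $N\ge1$ and $\eta\in(0,1/3]$, there is a real polynomial $q$ of degree at most $\min\{N,C\sqrt{N\ln(1/\eta)}\}$ with $|q(N)-1|\le\eta$ and $|q(a)|\le\eta$ for $a=0,\dots,N-1$.*

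The third combines the growth bound of Chebyshev with the derivative bound of V. A. Markov [16].

**Theorem 2.3.** ***(Chebyshev–Markov)*** *Let $Q$ be a real polynomial of degree at most $k$ with $|Q|\le A$ on an interval $I$ of length $\ell$. Then $|Q|\le A\exp(2k\sqrt{x/\ell})$ at real points within distance $x$ of $I$, and $|Q^{(r)}|\le A(2k^2/\ell)^r/r!$ on $I$.*

## III. Bounds on Classification Performance via Local Realizability

We first show that a finite Kirchberger number yields a short inclusion–exclusion formula for realizability. This gives Theorem 1.5 directly. It also bounds the generating function of the rates throughout the complex plane, which leads to Theorem 1.3. The lower bounds follow. In Sections III-A and III-B, $\mathcal F$ is any model with VC-dimension at most $v\ge1$ and Kirchberger number at most $\kappa\ge2$.

### A. Exact Recovery

The next proof uses the voting rule from proper learning with equivalence queries [17], [18], which also appears as the projection lemma of [10]. Recording the first counterexample at each step is a device from sample compression [19]. Short inclusion–exclusion formulas under different hypotheses appear in [20].

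**Lemma 1.** *Suppose $\kappa<\infty$, and let $V$ be a list of $m$ examples. There are signs $\sigma_1,\dots,\sigma_T\in\{\pm1\}$ and realizable sets $U_1,\dots,U_T\subseteq V$, with $T\le\exp(2\kappa v\ln^2(m+1))$, such that for every $S\subseteq V$,*

$$\mathbf 1[S\text{ is realizable}]=\sum_{i=1}^T\sigma_i\,\mathbf 1[S\subseteq U_i].\tag{3}$$

*Proof.* For a realizable $B\subseteq V$, consider the distinct traces that contain $B$. Let $K(B)$ be the set of positions omitted by less than a $1/\kappa$ fraction of them. Then $B\subseteq K(B)$. By the union bound, any $\kappa$ or fewer positions of $K(B)$ lie in a common trace. Since the Kirchberger number is at most $\kappa$, the set $K(B)$ is realizable.

Given a realizable $S$, start with $B_0=\emptyset$. If $S\subseteq K(B_t)$, stop. Otherwise let $i_{t+1}$ be the first position in $S\setminus K(B_t)$, and put $B_{t+1}=B_t\cup\{i_{t+1}\}$.

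Each step multiplies the number of traces containing $B_t$ by at most $1-1/\kappa$. This number stays positive because $B_t\subseteq S$. By Theorem 2.1, the process stops after $r\le\kappa v\ln(m+1)$ steps. Call $(i_1,\dots,i_r)$ the *record* of $S$.

Fix a sequence that occurs as a record. Put $B=B_r$ and

$$U=K(B)\setminus\bigcup_{t=1}^r\{i<i_t:\ i\notin K(B_{t-1})\}.$$

Every realizable set $S$ with this record satisfies $B\subseteq S\subseteq U$. Conversely, any such $S$ is realizable because it lies in $K(B)$. On this $S$, the process selects $i_1,\dots,i_r$ in turn and then stops. Thus the families $\{S:B\subseteq S\subseteq U\}$, one for each record, partition the realizable sets. Moreover,

$$\mathbf 1[B\subseteq S\subseteq U]=\sum_{A\subseteq B}(-1)^{|A|}\,\mathbf 1[S\subseteq U\setminus A].$$

Summing over records gives (3). Records of length $r$ contribute at most $(2m)^r$ terms. The total is therefore at most $(2m+1)^{\kappa v\ln(m+1)}$, and $2m+1\le(m+1)^2$. ∎

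*Proof of Theorem 1.5.* Put $T_0=\exp(2\kappa v\ln^2(n+1))$. By (3), a list of $n$ examples has $\sum_i\sigma_i\binom{|U_i|}{j}$ realizable subsets of size $j$.

For part 1, suppose two lists have equal counts for all $j\le k$. The difference of their counts has the form $\sum_{a=0}^n e_a\binom aj$, where the $e_a$ are integers independent of $j$ and $\sum_a|e_a|\le2T_0$. Hence $\sum_ae_aq(a)=0$ for every polynomial $q$ of degree at most $k$.

Suppose some $e_a$ is non-zero, and let $N$ be the largest such index. We have $N\ge1$ because $\sum_ae_a=0$. Take $q$ from Theorem 2.2 with $\eta=1/(4T_0)$. Its degree is $O(\sqrt{\kappa vn}\,\ln n)$. If $k$ is at least this degree, then

$$|e_N|=\Big|\sum_ae_aq(a)-e_N\Big|\le2T_0\eta=\tfrac12,$$

a contradiction. So all the counts agree. The minimum number of errors is $n$ minus the largest size with a non-zero count.

For part 2, take $q$ from Theorem 2.2 with $N=n$ and $\eta=\delta/T_0$, and expand it as $q(a)=\sum_{j\le k}\gamma_j\binom aj/\binom nj$. Let $V$ be a sample of size $n$, and let $a_j(V)$ be the fraction of its $j$-subsets that are realizable. Then

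$$\sum_j\gamma_ja_j(V)=\sum_i\sigma_iq(|U_i|),\qquad \mathbf 1[V\text{ is realizable}]=\sum_i\sigma_i\mathbf 1[|U_i|=n].$$

These quantities differ by at most $\delta$. Taking expectations proves the claim. ∎

The polynomial step in part 1 is the one used for high-order zeros of polynomials with bounded coefficients [21] and for reconstructing sequences [22]. Lemma 1 supplies the coefficient bound that makes it apply to classification.

### B. Higher-Order Kirchberger Theorem

We now remove all dependence on the size of the dataset. Fix $\mu$, write $\beta=\beta(\mu)$, and define the entire function

$$G(\lambda)=\sum_{j\ge0}\alpha_j(\mu)\frac{\lambda^j}{j!}.$$

A *Poisson sample of mean $n$* is a list of independent examples from $\mu$ whose length is Poisson with mean $n$. If $m$ is Poisson with mean $a$ and $x\ge1$, then $\mathbf 1[m>y]\le e^{m-y}$ gives

$$\mathbb E\big[x^m\mathbf 1[m>y]\big]\le\exp\big(a(ex-1)-y\big).\tag{4}$$

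The next lemma is the symmetrization argument of [1].

**Lemma 2.** *Let $n\ge4$, and let $M$ be the size of a largest realizable subset of a Poisson sample of mean $n$. For $0\le t\le2/\sqrt n$, we have $\mathbb E\,e^{tM}\le n^{c_0v}e^{t\beta n}$.*

*Proof.* Let $N(F)$ count the sampled examples in $F$, and let $N'(F)$ be the same count for an independent copy of the sample. Since $\mathbb EN'(F)\le\beta n$, Jensen's inequality gives

$$\mathbb E\,e^{t(M-\beta n)}\le\mathbb E\exp\Big(t\max_F\big(N(F)-N'(F)\big)\Big).$$

The two samples can be generated by drawing one Poisson sample of mean $2n$ and assigning its members to the two copies by fair coins. Suppose the merged sample has length $m$ and $P$ traces. Given this sample, the expectation on the right is at most $P\cosh(t)^m\le Pe^{2m/n}$.

For $m\le20n$, this is at most $(20n+1)^ve^{40}$. It is always at most $4^m$, and (4) gives $\mathbb E[4^m\mathbf 1[m>20n]]\le1$. The lemma follows. ∎

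**Lemma 3.** *For real $\lambda\ge0$,*

$$e^{\beta\lambda}\le G(\lambda)\le\exp\big(\beta\lambda+c_1v\ln(2+\lambda)\big).\tag{5}$$

*If $\kappa<\infty$, then for every complex $\lambda$,*

$$|G(\lambda)|\le\exp\big(\beta\max\{\operatorname{Re}\lambda,0\}+c_1\kappa v\ln^2(2+|\lambda|)\big).\tag{6}$$

*Proof.* The lower bound in (5) follows from $\alpha_j\ge\beta^j$.

Let $V$ be a Poisson sample of mean $n=(2+|\lambda|)^2$. Let $m$ be its length, let $M$ be as in Lemma 2, and put

$$f_V=\sum_{S\subseteq V\text{ realizable}}(\lambda/n)^{|S|}.$$

The expected number of realizable $j$-subsets is $n^j\alpha_j/j!$, so $G(\lambda)=\mathbb Ef_V$. Since $|f_V|\le2^m$, (4) shows that the event $m>5n$ contributes at most $1$ in absolute value.

Suppose $m\le5n$. For real $\lambda\ge0$, summing over the subsets of each trace gives $f_V\le(5n+1)^ve^{\lambda M/n}$. Lemma 2 now yields (5).

For complex $\lambda$, Lemma 1 gives

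$$f_V=\sum_i\sigma_i(1+\lambda/n)^{|U_i|},\qquad |U_i|\le M.$$

Put $s=\max\{\operatorname{Re}\lambda,0\}+\frac12$. Because $|\lambda|^2\le n$,

$$|1+\lambda/n|^2=1+\frac{2\operatorname{Re}\lambda}{n}+\frac{|\lambda|^2}{n^2}\le e^{2s/n}.$$

Thus $|f_V|\le\exp(2\kappa v\ln^2(5n+1))\,e^{sM/n}$. As $s/n\le2/\sqrt n$, Lemma 2 yields (6). ∎

By (5), knowing $G(\lambda)$ up to a constant factor determines $\beta$ to within about $1/\lambda$. The Taylor polynomial of degree $k$ reaches only $\lambda\approx k$. With (6), a conformal change of variable reaches $\lambda\approx k^2$, up to logarithms. Re-expanding a series in this way is classical; see [23] for its use with partition functions.

*Proof of Theorem 1.3.* Let $\tilde\alpha_j$ be the given approximations, with $\tilde\alpha_0=1$. Put $L=c_2\kappa v\ln^2k$. Choose $c_2$ so large that, for all finite $\kappa\ge2$, $v\ge1$, and $k\ge2$,

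$$L\ge2\qquad\text{and}\qquad k\exp\big(16c_1\kappa v\ln^2k+1-L/2\big)\le\tfrac1{16}.\tag{7}$$

The second term of (1) equals the first multiplied by $L/(c_2k)$. It therefore suffices to obtain the first term when $L>k/4$, and the second when $L\le k/4$.

*Case 1: $L>k/4$, including $\kappa=\infty$.* Put $\lambda=k/8$ and $\tilde G=\sum_{j\le k}\tilde\alpha_j\lambda^j/j!$. Then

$$|\tilde G-G(\lambda)|\le e^{-3k}e^{k/8}+8^{-k-1}e^k\le\tfrac14.$$

Since $G(\lambda)\ge1$, (5) shows that $\hat\beta=\lambda^{-1}\ln\tilde G$ has error $O(v\ln k/k)$.

*Case 2: $L\le k/4$.* Here $k\ge8$. For complex $|\zeta|<1$, define

$$u(\zeta)=\frac{1+\zeta}{1-\zeta},\qquad\lambda(\zeta)=\frac k2\Big(u-\frac1u\Big)=\frac{2k\zeta}{1-\zeta^2}.$$

Both $u$ and $1/u$ have positive real part, so $\max\{\operatorname{Re}\lambda,0\}\le\frac k2\operatorname{Re}u$. For a trial value $b\in[0,1]$, expand

$$\Psi_b(\zeta)=G(\lambda(\zeta))\,e^{-bku(\zeta)/2}=\sum_{j\ge0}\psi_j(b)\zeta^j.$$

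Since $\lambda(0)=0$, each $\psi_j(b)$ is a linear combination of $\alpha_0,\dots,\alpha_j$. Its coefficients are real, explicit, and continuous in $b$.

Suppose $b\ge\beta$. On the circle $|\zeta|=\rho:=1-1/k$, we have $|\lambda|\le2k^2$, and hence $2+|\lambda|\le k^4$. By (6),

$$|\Psi_b(\zeta)|\le\Gamma:=\exp(16c_1\kappa v\ln^2k)$$

on this circle. Put $\zeta_0=1-L/k$, so that $\zeta_0/\rho=1-(L-1)/(k-1)$. Cauchy's estimate gives

$$\sum_{j>k}|\psi_j(b)|\zeta_0^j\le\Gamma\,\frac{(\zeta_0/\rho)^{k+1}}{1-\zeta_0/\rho}\le k\Gamma e^{1-L}.\tag{8}$$

Write $u_0=u(\zeta_0)$ and $\lambda_0=\lambda(\zeta_0)$. Then $u_0\ge k/L\ge4$, so

$$\frac{k}{2u_0}\le\frac L2,\qquad\frac{k^2}{4L}\le\lambda_0\le2k^2.$$

Define

$$E(b)=e^{bk/(2u_0)}\sum_{j\le k}\psi_j(b)\zeta_0^j.$$

We have $e^{bk/(2u_0)}\Psi_b(\zeta_0)=G(\lambda_0)e^{-b\lambda_0}$. By (7) and (8), $E(b)$ is within $1/16$ of this value whenever $b\ge\beta$.

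Let $\tilde E(b)$ be computed in the same way from the $\tilde\alpha_j$. For $j\le k$, the change in $\psi_j(b)$ is the coefficient of $\zeta^j$ in

$$e^{-bku(\zeta)/2}\sum_{i\le k}(\tilde\alpha_i-\alpha_i)\frac{\lambda(\zeta)^i}{i!}.$$

On $|\zeta|=1/2$, we have $|\lambda|\le4k/3$, so this function has modulus at most $e^{-5k/3}$. Cauchy's estimate gives $|\tilde E(b)-E(b)|\le e^{k/8}2^{k+1}e^{-5k/3}\le1/16$. Consequently,

$$\big|\tilde E(b)-G(\lambda_0)e^{-b\lambda_0}\big|\le\tfrac18\qquad\text{for all }b\in[\beta,1].\tag{9}$$

The rule returns

$$\hat\beta=\max\{b\in[0,1]:\ \tilde E(b)\ge\tfrac12\}.$$

By (5) and (9), $\tilde E(\beta)\ge7/8$. So the maximum exists and $\hat\beta\ge\beta$. Applying (9) at $\hat\beta$ gives $G(\lambda_0)e^{-\hat\beta\lambda_0}\ge3/8$. The upper bound in (5) then yields

$$0\le\hat\beta-\beta\le\frac{4c_1v\ln k+1}{\lambda_0}\le\frac{4L(4c_1v\ln k+1)}{k^2}.$$

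This is the second term of (1), up to an absolute constant. ∎

### C. The Trichotomy

*Proof of Theorem 1.2.* Two datasets with equal rates receive the same estimate in Theorem 1.3. This proves both upper bounds. In case 2 there are minimal non-realizable sets of arbitrarily large size $m$, and (2) with $k=m-1$ gives the lower bound.

Now suppose the VC-dimension is infinite. Since $R_{\mathcal H}$ is non-increasing, we may assume $k\ge2$. Given positive numbers $p_1,\dots,p_r$ with sum less than $1/2$, choose a shattered set $\{x_0,\dots,x_r\}$. For $i\ge1$, give mass $p_i$ to each of $(x_i,+1)$ and $(x_i,-1)$. Give the remaining mass to $(x_0,+1)$. The optimal accuracy is $1-\sum_ip_i$.

A sample is realizable exactly when no point appears with both labels. The probability of this for a Poisson sample of mean $\lambda$ is

$$e^{-\lambda}G(\lambda)=\prod_i\omega(\lambda p_i),\qquad\omega(t)=1-(1-e^{-t})^2.$$

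Since $\ln\omega(t)=O(t^2)$ near zero, the rates $\alpha_1,\dots,\alpha_k$ depend only on the power sums $\sum_ip_i^j$ for $2\le j\le k$.

Fix $\delta\in(0,1/4)$, and choose distinct positive $p_1,\dots,p_{k-1}$ with sum less than $\delta$. The corresponding dataset has optimal accuracy above $1-\delta$. At this point, the map from $(p_1,\dots,p_{k-1})$ to the $k-1$ power sums has a non-singular Jacobian of Vandermonde type.

Append $r$ copies of $(1/2-\delta)/r$. This changes each power sum by at most $1/r$. For large $r$, the inverse function theorem lets us cancel the change by perturbing $p_1,\dots,p_{k-1}$, keeping them positive with sum less than $\delta$. The new dataset has the same first $k$ rates and optimal accuracy at most $1/2+\delta$. Thus $R_{\mathcal H}(k)\ge1/2-2\delta$, and $\delta$ was arbitrary. ∎

### D. Sharpness

We hide a minimal non-realizable set of small mass by adjusting a second, independent part of the dataset.

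*Proof of Theorem 1.4.* The domain consists of the real line and $\kappa$ further points $a_1,\dots,a_\kappa$. A member of $\mathcal H_\kappa$ is positive on the line exactly on a ray $(\theta,\infty)$. Independently, it labels exactly one $a_i$ negative.

Each part has VC-dimension one, so $\mathcal H_\kappa$ has VC-dimension two. Every minimal non-realizable set is a pair, except for $\{(a_i,+1):i\le\kappa\}$. So the Kirchberger number is $\kappa$.

Define $\ell$ and $p$ by

$$p=\frac{\ell\kappa}{100k^2},\qquad4\ell+\kappa p=1.$$

As $k\ge\kappa$, we have $\ell\ge1/5$, and hence $p\ge\kappa/(500k^2)$.

*Step 1: Data on the line.* Let $g$ be a step function on $[\ell,2\ell]$ with positive integer values and integral $2\ell$. Construct a walk $e_0,e_1,\dots,e_s$ starting at $e_0=2\ell$ as follows. Visit the intervals on which $g$ is constant from top to bottom. Descend across each one $g$ times, climbing back between successive descents. Finally, climb from $\ell$ to $e_s=2\ell$.

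Place mass $|e_i-e_{i-1}|$ at the point $i$ of the line. Label it negative for a descent and positive for an ascent. Each label has total mass $2\ell$. The threshold $\theta_i=i+\frac12$ misclassifies mass $e_i$, so the least error on the line is $\ell$.

The indices $i$ for which $\theta_i$ fits a given sample form an interval. Hence the part of the sample on the line is realizable if and only if there is a first such index. Consider a sample of size $j$, and put $Q(t)=(1-t)^j$. The first index is $0$ with probability $Q(e_0)$. It is $i\ge1$ with probability $Q(e_i)-Q(e_{i-1})$ if step $i$ descends, and with probability zero otherwise.

If the sample must also avoid a given set of mass $x$ off the line, every argument of $Q$ increases by $x$. The probability of being realizable on the line and avoiding that set is therefore

$$Q(2\ell+x)-\int_\ell^{2\ell}g(t)Q'(t+x)\,dt.\tag{10}$$

*Step 2: The two datasets.* Let $\nu$ use $g\equiv2$ and give mass $p$ to each $(a_i,+1)$. Then $\beta(\nu)=1-\ell-p$. Inclusion–exclusion over the $a_i$, together with (10), gives

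$$\alpha_j(\nu)=2Q(\ell)-Q(2\ell)-J(Q),$$

where

$$J(Q)=\sum_{r=0}^\kappa(-1)^r\binom\kappa r\big[2Q(\ell+rp)-Q(2\ell+rp)\big].$$

Let $\mu$ use $g=2+\varphi$, where $\varphi$ is a $\pm1$ step function of integral zero, and give mass $\kappa p$ to $(a_1,+1)$. Then $\beta(\mu)=1-\ell$ and

$$\alpha_j(\mu)=2Q(\ell)-Q(2\ell)-\int_\ell^{2\ell}\varphi Q'.$$

It remains to find a $\pm1$ step function with

$$\int_\ell^{2\ell}\varphi Q'=J(Q)\qquad\text{for all polynomials }Q\text{ of degree at most }k.\tag{11}$$

Since $\kappa\ge2$, the functional $J$ vanishes on constant and linear polynomials. So (11) already implies $\int\varphi=0$.

*Step 3: Matching the rates.* Subtract a constant so that $Q(\ell)=0$, and put $A=\int_\ell^{2\ell}|Q'|$. Then $|Q|\le A$ on $[\ell,2\ell]$. By Theorem 2.3, $|Q|\le Ae^{\kappa/5}$ on $[\ell,2\ell+\kappa p]$.

A finite difference of order $\kappa$ and step $p$ has absolute value at most $p^\kappa\max|Q^{(\kappa)}|$. Applying the derivative bound of Theorem 2.3 on the longer interval gives

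$$|J(Q)|\le3Ae^{\kappa/5}\frac{(2pk^2/\ell)^\kappa}{\kappa!}\le3A\Big(\frac{e^{6/5}}{50}\Big)^\kappa\le A.$$

By the Hahn–Banach theorem, (11) has a measurable solution with $|\varphi|\le1$.

We pass to a step function as in the Markov moment problem [24]. The vectors $(\int\varphi\,t^i\,dt)_{i=0}^k$ with $|\varphi|\le1$ form a compact convex set. Condition (11) fixes the first $k$ coordinates. Choose a solution that maximizes the last coordinate.

Its moment vector lies on the boundary of the set. A supporting hyperplane therefore gives a non-zero polynomial $q$ with $\int\varphi q=\int|q|$. Thus $\varphi=\operatorname{sign}q$ almost everywhere, which is a $\pm1$ step function. The two datasets now have equal rates up to $k$, and their optimal accuracies differ by $p$. ∎

Step 1 also shows that the exponent $1/2$ in Theorem 1.5 is optimal for recovering all the counts. Take $r$ even, and use $r$ unit intervals with $g\in\{1,2\}^r$ equal to $2$ on exactly half of them. The construction gives a list of $n=3r$ examples for thresholds. With $y=1+x$, its realizable subsets have generating polynomial

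$$\sum_Sx^{|S|}=y^{n/2}+(y-1)\sum_{a=1}^rg_a\,y^{n/2+a-1}.$$

These $\binom r{r/2}$ polynomials are distinct, while the first $k$ counts take at most $(n+1)^{k^2}$ values. Hence two of the lists share their first $k$ counts whenever $k\le c\sqrt{n/\ln n}$.

### E. Margin and Non-linear Classification

For classification in $E^d$ with margin $w_0>0$, take the model formed by the sets

$$\{(x,y):y(\langle\mathbf w,x\rangle+\theta)\ge w_0\},\qquad\|\mathbf w\|\le1.$$

These are preimages of halfspaces in $E^{d+1}$, so the VC-dimension is at most $d+2$. Each example imposes a convex constraint on $(\mathbf w,\theta)$, so Helly's theorem gives $\kappa\le d+2$. Theorems 1.3 and 1.5 therefore apply to the largest fraction of examples classified with margin $w_0$.

They also apply without convexity. If $(\mathbf w,\theta)$ is restricted to a lattice, as with quantized weights, Doignon's theorem [25] gives $\kappa\le2^{d+1}$. Every intersection-closed class of VC-dimension $v\ge1$, such as axis-parallel boxes, has $\kappa\le v+1$ [10].

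Adding a second linear unit changes the answer, and does so at every subset size.

**Corollary 3.1.** ***(Two-Layer Networks)*** *Fix $d,t\ge2$. Let $\mathcal H$ consist of the classifiers on $E^d$ whose positive region is an intersection of $t$ closed halfspaces. For all $k\ge2$,*

$$\frac1{2(k+t)}\le R_{\mathcal H}(k)\le O_{d,t}\Big(\frac{\ln k}k\Big).$$

*Proof.* The VC-dimension is finite [2], which gives the upper bound.

Choose $m=tr+1$ with $k<m\le k+t$. In a plane, label the vertices $x_1,\dots,x_m$ of a regular $m$-gon of circumradius one negative. Label the $m$ midpoints $(x_i+x_{i+r})/2$ positive, with indices modulo $m$.

A halfplane containing more than $r$ vertices contains $r+1$ consecutive ones, and hence a positive point. So $t$ halfplanes that avoid the positive points cannot cover all the vertices, and the set is not realizable.

The positive points lie at distance $\cos(r\pi/m)$ from the center. Any $r$ consecutive vertices have projection at least $\cos((r-1)\pi/m)$ in their central direction, so they can be cut off from all the positive points. Deleting any one vertex therefore leaves a realizable set.

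It follows that a minimal non-realizable subset contains all $m$ vertices and has size at most $2m$. Now apply (2). ∎

## IV. Approximating Performance from Sampled Local Tests

As in [4], the rates can be estimated by sampling. A *random test* of size $j$ draws $j$ fresh examples from $\mu$ and reports only whether they are realizable. A procedure may choose the sizes adaptively and without any upper limit. We say that it *estimates $\beta$ to within $\epsilon$* if, on every weighted dataset, it does so with probability at least $2/3$. We count its worst-case number of tests.

**Theorem 4.1.** *Let $\epsilon\in(0,1/2]$.*

1. *For finite $v$ and $\kappa$, $\exp\big(O(v\sqrt{\kappa/\epsilon}\,\ln^{3/2}(\kappa v/\epsilon))\big)$ tests suffice to estimate $\beta$ to within $\epsilon$. For finite $v$ alone, $\exp\big(O((v/\epsilon)\ln(v/\epsilon))\big)$ tests suffice.*
2. *For the class $\mathcal H_\kappa$ and $\epsilon\le1/(2000\kappa)$, at least $\frac19(5/4)^k$ tests are necessary, where $k=\lfloor\sqrt{\kappa/(2000\epsilon)}\rfloor$.*
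3. *If a binary class has a minimal non-realizable set of size $m\ge3$, then at least $\frac13(4/3)^m$ tests are necessary for $\epsilon=1/(8m)$.*

*Proof.* For part 1, take the least $k\ge2$ for which the right side of (1) is at most $\epsilon$. By Hoeffding's inequality, $O(e^{6k}\ln k)$ tests of each size $j\le k$ estimate all the rates to within $e^{-3k}$ with probability at least $2/3$. Then apply Theorem 1.3.

For the lower bounds, suppose $|\beta(\mu)-\beta(\nu)|>2\epsilon$ and $|\alpha_j(\mu)-\alpha_j(\nu)|\le\eta$ for all $j$. Runs of at most $t$ tests on the two datasets can be coupled to agree with probability at least $1-t\eta$. Success on both datasets requires $t\ge1/(3\eta)$.

For part 2, note that $k\ge\kappa$, and use the datasets of Theorem 1.4. Their optimal accuracies differ by at least $4\epsilon$, and their rates agree for $j\le k$. Since $g\le3$, (10) bounds both rates by $3(1-\ell)^j$. We may therefore take $\eta=3(4/5)^k$.

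For part 3, let $\{z_1,\dots,z_m\}$ be minimal non-realizable, and let $\bar z_1$ be $z_1$ with its label reversed. A classifier that fits $z_2,\dots,z_m$ must also fit $\bar z_1$. Let both $\mu$ and $\nu$ give mass $1/2$ to $z_1$ and mass $1/4$ to $\bar z_1$. Let $\mu$ spread the last quarter evenly over $z_2,\dots,z_m$, and let $\nu$ place it on $z_2$. Then

$$\beta(\nu)-\beta(\mu)=\frac1{4(m-1)}>2\epsilon.$$

A sample from $\nu$ is non-realizable exactly when it contains both $z_1$ and $\bar z_1$. A sample from $\mu$ is also non-realizable when it contains all of $z_1,\dots,z_m$ and avoids $\bar z_1$. This additional event requires $j\ge m$ and has probability at most $(3/4)^j$. So we may take $\eta=(3/4)^m$. ∎

Thus the gap in Theorem 1.2 does not depend on knowing the rates exactly. For a fixed class of finite VC-dimension, the logarithm of the number of tests is at most $\epsilon^{-1/2+o(1)}$ when the Kirchberger number is finite. Otherwise it is $\Omega(1/\epsilon)$ for arbitrarily small $\epsilon$. These bounds concern the information carried by local tests, and they do not give a fast training algorithm.

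## V. Conclusion

Two combinatorial parameters decide how well local realizability predicts global accuracy. Finite VC-dimension is equivalent to the uncertainty tending to zero. Given finite VC-dimension, a Kirchberger-type theorem is equivalent to a nearly quadratic rate of decay. It also makes subsets of size about $\sqrt n$ sufficient to determine the optimal training error exactly. The local approach of [4] therefore extends to every such class, whether or not it has a convex description. We have not determined the optimal power of the logarithm in (1), or the optimal joint dependence on $v$ and $\kappa$.
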